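# Convergence of Infima of Integral Functionals in Nonreflexive Banach Spaces, with an Application to Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucchetti and Wets obtained the Mosco-epi-convergence of integral functionals on a separable reflexive Banach space when the underlying probability measures converge narrowly. We extend their theorem to all Banach spaces, with a stronger conclusion: slice convergence, and convergence of the infima over every closed bounded convex set, even when minimizing sequences have no weak cluster point. Besides semicontinuity and uniform integrability, three properties of the integrand are required. It is piecewise quasiconvex in the decision; its infima over closed bounded convex sets are lower semicontinuous in the random parameter outside a fixed null set; and, up to a weakly compact set, each bounded part of its domain is covered by finitely many convex sets on which it has a summable majorant. In a reflexive space these three properties follow from the assumptions of Lucchetti and Wets. In every nonreflexive space, none of them can be omitted.

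**Keywords:** epi-convergence, slice convergence, integral functionals, narrow convergence, nonreflexive spaces, stochastic optimization

When the probability measure of a stochastic optimization problem is replaced by an approximation, one wants the optimal values to converge. For narrowly (weakly) converging measures, Dupačová and Wets [5] approached this question through epi-convergence in finite dimensions. Lucchetti and Wets [13, theorem 14] obtained Mosco-epi-convergence on separable reflexive Banach spaces. Zervos [17] then treated Hausdorff decision spaces, and Feinberg, Kasyanov and Royset [7] treated metric decision spaces and varying integrands. A recent counterpart for set-valued integrals over a compact parameter set is due to Le [12].

The passage from epi-convergence to optimal values rests on cluster points of approximate minimizers. Reflexivity supplies them, but in ℓ¹, L¹ or C[0,1] they may be missing even for convex problems on the unit ball. Uniform convergence [14] needs no compactness, but it fails in simple models, see section 4. The defects of Mosco convergence in nonreflexive spaces are known [2], and Beer [1] proposed *slice convergence* in its place. There are results on slice convergence for finite sums of convex functions [6, 11], and laws of large numbers for random sets [8, 16]. We know of none for integral functionals under narrowly converging measures.

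Theorem 13 is such a result. Under conditions 1–6 below, it gives slice convergence and convergence of the infima over all closed bounded convex sets, in any Banach space and for integrands that need not be convex. In reflexive spaces it gives back the theorem of [13], with an integrability assumption made explicit, and there we claim nothing new. What is new is the treatment of sequences without weakly convergent subsequences. The missing limit point is replaced by convex combinations that work for almost all values of the random parameter at once. The use of convex combinations as a substitute for compactness is borrowed from Komlós [10] and from Delbaen and Schachermayer [4, lemma A1.1].

## 1. Framework and general results

Let $X$ be a real Banach space with closed unit ball $\mathbb B$, and $S$ a separable metric space with Borel field $\mathcal A$. The probability measures $\mu^\nu$ converge narrowly to $\mu$. The integrand $f:X\times S\to(-\infty,\infty]$ is measurable in $s$ for each $x$, and
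$$Ef(x):=\int_S f(x,s)\,\mu(ds),\qquad E^\nu f(x):=\int_S f(x,s)\,\mu^\nu(ds).$$
An integral is $+\infty$ when the positive part of the function is not summable. We set
$$D:=\{x \mid f(x,s)<\infty\text{ for some }s\},\qquad w_C(s):=\inf_{x\in C}f(x,s).$$
We write $\operatorname{lev}_\alpha g=\{x\mid g(x)\le\alpha\}$, con for the convex hull, and $\operatorname{cl}^*$ for the weak\* closure in $X^{**}$. Lower and upper semicontinuous are abbreviated lsc and usc.

Call $g:X\to(-\infty,\infty]$ *piecewise quasiconvex* (relative to $D$) if for all $r>0$ and all real $\alpha<\beta$ there are a weakly compact set $W$, convex sets $C_1,\dots,C_m$ ($m\ge0$) and $\delta>0$ such that
$$\operatorname{lev}_\alpha g\cap r\mathbb B\subset W\cup C_1\cup\dots\cup C_m,\qquad g\le\beta\ \text{ on each } D\cap(C_i+\delta\mathbb B).\tag{1}$$
On a reflexive space every function has this property: take $W=r\mathbb B$. Section 2 gives examples in general spaces.

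In the first two conditions, $N\in\mathcal A$ is a fixed $\mu$-null set.

**Condition 1.** *For $s\notin N$, the function $f(\cdot,s)$ is sequentially weakly lsc and piecewise quasiconvex.*

**Condition 2.** *For every closed bounded convex $C\subset X$, the function $w_C$ is lsc at every $s\notin N$.*

This concerns only the deterministic problems, in which $s$ is known.

**Condition 3.** *For every $r>0$, the set $D\cap r\mathbb B$ is covered by a weakly compact set and finitely many convex sets $D_i\subset D$, and there is a $\mu$-summable $b$ with $f(x,s)\le b(s)$ for all $x\in\bigcup_i D_i$ and $s\in S$.*

This, too, is void when $X$ is reflexive. The remaining conditions are of the customary kind, cf. [7].

**Condition 4.** *For every $r>0$,*
$$\eta_r(K):=\limsup_{\nu\to\infty}\ \sup_{x\in r\mathbb B}\int_S(-K-f(x,s))_+\,\mu^\nu(ds)\to0\quad\text{as }K\to\infty .$$

**Condition 5.** *If $Ef(x)<\infty$, then $f(x,\cdot)$ is usc at $\mu$-almost every point.*

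**Condition 6.** *If $Ef(x)<\infty$, then $\limsup_\nu\int_S(f(x,s)-K)_+\,\mu^\nu(ds)\to0$ as $K\to\infty$.*

All six conditions are inherited by subsequences of $\{\mu^\nu\}$.

The *convex tails* of a sequence $\{x^\nu\}$ are the sets $\operatorname{con}\{x^\nu\mid\nu\ge k\}$. A *convex subsequence* is a sequence $\{y^k\}$ with $y^k$ in the $k$-th convex tail. A bounded sequence *escapes* if the closures of its convex tails have empty intersection. In that case its convex subsequences escape, any weakly compact set misses all but finitely many of the closed convex tails, and its weak\* cluster points lie in $X^{**}\setminus X$.

The first lemma collects two standard facts.

**Lemma 7.** *(a) If $C_0,\dots,C_k\subset X$ are convex and the sets $\operatorname{cl}^*C_i$ have a common point, then $C_0\cap\bigcap_{i=1}^k(C_i+\delta\mathbb B)\ne\emptyset$ for all $\delta>0$.*

*(b) A bounded sequence without weakly convergent subsequences has a subsequence that escapes.*

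**Proof.** (a) Otherwise the convex set $\{(x_0-x_1,\dots,x_0-x_k)\mid x_i\in C_i\}\subset X^k$ is at positive distance from the origin. Hence there are $x_i^*\in X^*$ with $\sum_{i=1}^k\langle x_i^*,x_0-x_i\rangle\ge1$ whenever $x_i\in C_i$. Letting each $x_i$ in turn tend weak\* to the common point gives $0\ge1$.

(b) By the Eberlein–Šmulian theorem, the sequence $\{x^\nu\}$ has a weak\* cluster point $z\notin X$. Let $0<\theta<\operatorname{dist}(z,X)$, and let $\{v_j\}$ be dense in the closed linear span $Z$ of the sequence. Choose $x_j^*$ of norm one with $\langle x_j^*,z-v_j\rangle>\theta$. Then choose a subsequence with $\langle x_j^*,x^{\nu_k}-v_j\rangle>\theta$ for $j\le k$. A point common to its closed convex tails would lie in $Z$ at distance at least $\theta$ from every $v_j$, which is impossible. □

In the next three lemmas, measurability refers to the $\mu$-completion of $\mathcal A$.

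**Lemma 8.** *Let $Z$ be a separable Banach space. Let $G:Z\times S\to\mathbb R$ be convex and 1-Lipschitz in $x$ and measurable in $s$, with $G(0,\cdot)=0$. Let $P$ be a nonempty closed convex subset of the ball $r\mathbb B$ of $Z$, and $\varepsilon>0$. Then there is $a\le G$, affine in $x$ and measurable in $s$, such that $|a|\le3r$ on $r\mathbb B\times S$ and $Ea\ge\inf_PEG-\varepsilon$ on $P$.*

**Proof.** By Ekeland's principle, some $x_0\in P$ minimizes $EG+(\varepsilon/2r)\|\cdot-x_0\|$ over $P$. The sum rule for subgradients yields $x^*\in\partial EG(x_0)$ with $\langle x^*,x-x_0\rangle\ge-\varepsilon$ on $P$.

The directional derivative $p_s$ of $G(\cdot,s)$ at $x_0$ is sublinear, satisfies $|p_s|\le\|\cdot\|$, and is measurable in $s$. By dominated convergence, $x^*\le\int p_s\,\mu(ds)$. Strassen's theorem [15, theorem 1] states that, on a separable Banach space, a continuous linear functional dominated by such an integral can be written $\langle x^*,x\rangle=\int\langle x_s^*,x\rangle\,\mu(ds)$, with $s\mapsto x_s^*\in Z^*$ weak\* measurable and $x_s^*\le p_s$ almost everywhere. After a change on a null set, $x_s^*\le p_s$ for all $s$. Take $a(x,s):=G(x_0,s)+\langle x_s^*,x-x_0\rangle$. □

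**Lemma 9.** *Let $Z$ be a separable Banach space, and let $G_j:Z\times S\to\mathbb R$, $j\in\mathbb N$, be convex and 1-Lipschitz in $x$ and measurable in $s$. Every bounded sequence $\{p^k\}$ in $Z$ has a convex subsequence $\{y^k\}$ such that, for almost all $s$ and all $j$, the oscillation of $G_j(\cdot,s)$ on $\operatorname{con}\{y^k\mid k\ge n\}$ tends to $0$ as $n\to\infty$.*

**Proof.** For a given $j$, the property passes to further convex subsequences and does not depend on finitely many terms. By a diagonal argument it is enough to treat one integrand $G$. We may assume $G(0,\cdot)=0$.

Let $P_n$ be the closed convex tails of $\{p^k\}$. The numbers $m_n:=\inf_{P_n}EG$ increase to a finite limit $m$. As $EG$ is continuous, there is a convex subsequence $\{q^k\}$ with $EG(q^k)\to m$. Lemma 8 gives $a_n\le G$ with $Ea_n\ge m_n-1/n$ on $P_n$.

The vectors
$$v^k:=\big(G(q^k,\cdot),\ 2^{-1}a_1(q^k,\cdot),\ 2^{-2}a_2(q^k,\cdot),\dots\big)$$
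are bounded in the Hilbert space $L^2(\mu;\ell^2)$. By weak compactness and Mazur's theorem, suitable finite convex combinations $\sum_{i\ge k}\lambda_i^kv^i$ converge in norm, and fast enough to converge almost everywhere. Put $y^k:=\sum_i\lambda_i^kq^i$. Then the limits
$$\gamma(s):=\lim_k\sum_i\lambda_i^kG(q^i,s),\qquad \gamma_n(s):=\lim_ka_n(y^k,s)$$
exist almost everywhere, and $\gamma_n\le\gamma$. By bounded convergence, $\int\gamma\,d\mu=m$ and $\int\gamma_n\,d\mu\ge m_n-1/n$. Therefore $\sup_n\gamma_n=\gamma$ almost everywhere.

For $x\in\operatorname{con}\{y^k\mid k\ge l\}$ and every $n$,
$$\inf_{k\ge l}a_n(y^k,s)\le G(x,s)\le\sup_{k\ge l}\sum_i\lambda_i^kG(q^i,s).$$
So the limit of the oscillation as $l\to\infty$ is at most $\gamma(s)-\gamma_n(s)$ for every $n$. It is therefore $0$ almost everywhere. □

The convex sets in (1) are not assumed to depend measurably on $s$. The next proof replaces them by sets that do.

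**Lemma 10.** *Suppose condition 1 holds, and let $\{p^k\}$ be an escaping sequence whose convex hull lies in $D$. It has a convex subsequence $\{y^k\}$ whose closed convex tails $Y_n$ satisfy*
$$\limsup_{k\to\infty}f(y^k,s)\le\sup_nw_{Y_n}(s)\quad\text{for almost all }s.$$

**Proof.** Let $Z$ be the closed linear span of $\{p^k\}$, and let $r$ bound the norms of the $p^k$. Let $Q_n$ be the countable set of convex combinations of $\{p^k\mid k\ge n\}$ with rational coefficients, and $Q:=Q_1$.

Fix rationals $\alpha<\beta$. A pair $(m,c)$, with $m\in\mathbb N$ and $c:Q\to\{0,1,\dots,m\}$, is *admissible for $s$* if

(i) $c(y)\ne0$ for every $y\in Q_m$ with $f(y,s)\le\alpha$;

(ii) $f(y,s)\le\beta$ for every $y\in Q$ such that $\operatorname{dist}(y,\operatorname{con}c^{-1}(i))<1/m$ for some $i\ge1$.

Every $s\notin N$ has an admissible pair. Indeed, take $W$, $C_i$ and $\delta$ from (1). Choose $m$ larger than $1/\delta$ and than the number of the $C_i$, and such that $W\cap Q_m=\emptyset$. Let $c(y)$ be the least $i$ with $y\in C_i$, or $0$ if there is none.

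For fixed $x\in Z$, the function $c\mapsto\operatorname{dist}(x,\operatorname{con}c^{-1}(i))$ is Borel: it is the infimum of $\operatorname{dist}(x,\operatorname{con}F)$ over the finite sets $F\subset Q$ on which $c=i$. The pairs $(m,c)$ form a Polish space, and (i), (ii) are countably many requirements. Thus the admissible triples $(s,m,c)$ form a set that is measurable for the product field.

By the von Neumann–Aumann theorem [3, theorem III.22], a mapping with nonempty values in a Polish space and product-measurable graph has a selection that is measurable for the completed field. Let $(m_s,c_s)$, $s\notin N$, be such a selection. For $i\ge1$ and $x\in Z$ define
$$G_{\alpha\beta i}(x,s):=\operatorname{dist}\big(x,\operatorname{con}c_s^{-1}(i)\big),$$
with the value $0$ if $s\in N$ or $c_s^{-1}(i)=\emptyset$.

Apply lemma 9 to the countable family of all $G_{\alpha\beta i}$ to obtain $\{y^k\}$. Moving $y^k$ by at most $1/k$ does not affect the conclusion of that lemma, so we may assume $y^k\in Q_k$.

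Fix $s\notin N$ at which the conclusion of lemma 9 holds. Suppose $\sup_nw_{Y_n}(s)<\alpha_0<\alpha<\beta$, with $\alpha,\beta$ rational. Choose $x_n\in Y_n$ with $f(x_n,s)\le\alpha_0$, and use (1) for the levels $\alpha_0<\alpha$. For large $n$, the set $Y_n$ misses the weakly compact set, so $x_n$ lies in one of the convex sets. Consequently $f(\cdot,s)\le\alpha$ at all points of $D$ close enough to $x_n$. Among these points is a rational convex combination $x_n'$ of $\{y^k\mid k\ge n\}$, and $x_n'\in Q_n$.

Now take the pair $(m_s,c_s)$ that belongs to $\alpha<\beta$. By (i), $c_s(x_n')\neq0$ for large $n$, so one value $i\ge1$ occurs infinitely often. Then $G_{\alpha\beta i}(\cdot,s)$ vanishes somewhere on every convex tail of $\{y^k\}$. Its oscillation on these tails tends to $0$, hence $G_{\alpha\beta i}(y^k,s)\to0$. By (ii), $f(y^k,s)\le\beta$ for large $k$. As $\beta$ can be any rational above $\sup_nw_{Y_n}(s)$, the lemma follows. □

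We come to the central estimate.

**Theorem 11.** *Suppose conditions 1–4 hold. Let $\{x^\nu\}$ be bounded and $\lambda:=\liminf_\nu E^\nu f(x^\nu)$. Then there are $y^k\in\operatorname{cl}\operatorname{con}\{x^\nu\mid\nu\ge k\}$ such that*
$$\limsup_{k\to\infty}Ef(y^k)\le\lambda .$$
*If $x^\nu$ converges weakly to $x$, one can take $y^k=x$.*

**Proof.** We may assume $\lambda<\infty$. Let $\|x^\nu\|\le r$, and let $\mathcal U$ be a countable base of $S$. Passing to a subsequence, we assume that $\infty>E^\nu f(x^\nu)\to\lambda$, so that $x^\nu\in D$, and that
$$m(U):=\lim_\nu\ \inf_{s\in U}f(x^\nu,s)$$
exists in $[-\infty,\infty]$ for each $U\in\mathcal U$. Put $h(s):=\sup\{m(U)\mid s\in U\in\mathcal U\}$. Passing to further subsequences does not change $h$.

*Step 1: two properties of $h$.* The first is a form of Fatou's lemma for varying measures, cf. [13, lemma 11] and [7, theorem 3.4]: when $\eta_r(K)<\infty$,
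$$\int_S\max(h,-K)\,d\mu\le\lambda+\eta_r(K).\tag{2}$$
To see this, consider the constant $-K$ and the functions equal to $q$ on $U$ and to $-K$ elsewhere, where $U\in\mathcal U$ and $q$ is rational with $-K<q<m(U)$. This countable family has supremum $\max(h,-K)$. The maximum $\psi$ of finitely many of its members is bounded and lsc. For large $\nu$ it satisfies $\psi\le f(x^\nu,\cdot)+(-K-f(x^\nu,\cdot))_+$. The portmanteau theorem gives $\int\psi\,d\mu\le\lambda+\eta_r(K)$, and (2) follows by monotone convergence.

Next, let $C$ be a closed bounded convex set that contains $x^\nu$ for infinitely many $\nu$. Then $\inf_Uw_C\le m(U)$ for all $U\in\mathcal U$, so condition 2 gives
$$w_C(s)\le h(s)\qquad(s\notin N).\tag{3}$$

*Step 2: a subsequence converges weakly to some $x$.* Pass to that subsequence. Let $s\notin N$ and $\alpha>h(s)$. By (3), the $n$-th closed convex tail contains a point $v^n$ with $f(v^n,s)<\alpha$. The $v^n$ converge weakly to $x$, so $f(x,s)\le\alpha$ by condition 1. Thus $f(x,\cdot)\le h$ almost everywhere, and (2) and condition 4 yield $Ef(x)\le\lambda$. By Mazur's theorem, $x$ lies in all the closed convex tails.

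*Step 3: no subsequence converges weakly.* By condition 3 and lemma 7(b), we may assume that $\{x^\nu\}$ escapes and lies in a convex set $D_0\subset D$ on which $f\le b$. Let $z\in X^{**}\setminus X$ be a weak\* cluster point. We claim:

> For $s\notin N$ and real $\beta>h(s)$, there are a convex set $C$ and $\delta>0$ such that $z\in\operatorname{cl}^*C$ and $f(\cdot,s)\le\beta$ on $D\cap(C+\delta\mathbb B)$.

Pick $\alpha$ with $h(s)<\alpha<\beta$. If $V$ is a weak\* closed convex neighborhood of $z$, then (3) applies to $V\cap r\mathbb B$. So $V$ meets $\operatorname{lev}_\alpha f(\cdot,s)\cap r\mathbb B$. Hence $z$ lies in the weak\* closure of this set, which by (1) is contained in $W\cup\bigcup_i\operatorname{cl}^*C_i$. Since $W\subset X$, the claim follows.

Enumerate as $(U_i,\beta_i)$, $i\in\mathbb N$, all pairs in $\mathcal U\times\mathbb Q$ for which there is a point $s_i\in U_i\setminus N$ with $h(s_i)<\beta_i$. Such pairs exist by (2). Let $C^i,\delta_i$ be given by the claim for $s_i,\beta_i$. The point $z$ also lies in the weak\* closure of every convex tail, so lemma 7(a) provides
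$$p^k\in\operatorname{con}\{x^\nu\mid\nu\ge k\}\cap\bigcap_{i\le k}(C^i+\delta_i\mathbb B).$$
Because $D_0$ and $C^i+\delta_i\mathbb B$ are convex,
$$f(\cdot,s_i)\le\beta_i\quad\text{on }\operatorname{con}\{p^k\mid k\ge i\}.\tag{4}$$

Apply lemma 10 to $\{p^k\}$ to obtain $\{y^k\}$ and $Y_n$. Let $s\notin N$, and let $\beta>h(s)$ be rational. Whenever $s\in U\in\mathcal U$, the pair $(U,\beta)$ is some $(U_i,\beta_i)$. Then (4) gives $w_{Y_n}(s_i)\le\beta$ for all $n$. Thus every neighborhood of $s$ contains a point where $w_{Y_n}\le\beta$, and $w_{Y_n}(s)\le\beta$ by condition 2. Lemma 10 now shows that
$$\limsup_kf(y^k,s)\le h(s)\quad\text{for almost all }s.$$
Since $f(y^k,\cdot)\le b$, Fatou's lemma and (2) give $\limsup_kEf(y^k)\le\lambda+\eta_r(K)$. Let $K\to\infty$. □

**Theorem 12. Pointwise and Mosco-epi-convergence.** *Under conditions 1–6, $E^\nu f(x)\to Ef(x)$ for all $x$, and $\liminf_\nu E^\nu f(x^\nu)\ge Ef(x)$ whenever $x^\nu$ converges weakly to $x$. In particular, $E^\nu f$ Mosco-epi-converges to $Ef$.*

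**Proof.** The lower bounds are contained in theorem 11. Suppose $Ef(x)<\infty$, and let $g_K$ be $f(x,\cdot)$ truncated at $\pm K$. By condition 5, $g_K$ agrees almost everywhere with its usc hull. The portmanteau theorem gives
$$\limsup_\nu\int g_K\,d\mu^\nu\le\int g_K\,d\mu\le\int\max(f(x,\cdot),-K)\,d\mu .$$
Now use $f(x,\cdot)\le g_K+(f(x,\cdot)-K)_+$ and condition 6, and let $K\to\infty$. □

Give $X\times\mathbb R$ the maximum norm, and let $\operatorname{gap}(A,B):=\inf\{\|a-b\|\mid a\in A,\ b\in B\}$. Functions $F^\nu$ *slice-converge* to $F$ if
$$\operatorname{gap}(\operatorname{epi}F^\nu,B)\to\operatorname{gap}(\operatorname{epi}F,B)$$
for every nonempty closed bounded convex $B\subset X\times\mathbb R$. This is the notion of [1], used here for nonconvex functions as well.

**Theorem 13. Convergence of infima and slice convergence.** *Let $X$ be any Banach space and suppose conditions 1–6 hold.*

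*(a) For every proper lsc convex $l:X\to(-\infty,\infty]$ with bounded effective domain,*
$$\lim_{\nu\to\infty}\ \inf_{\operatorname{dom}l}(E^\nu f+l)=\inf_{\operatorname{dom}l}(Ef+l).$$
*In particular, $\inf_CE^\nu f\to\inf_CEf$ for every closed bounded convex set $C$.*

*(b) $E^\nu f$ slice-converges to $Ef$.*

**Proof.** In both statements, pointwise convergence gives the inequality for the upper limit.

(a) Suppose that $E^\nu f(x^\nu)+l(x^\nu)<\gamma\in\mathbb R$ along a subsequence, with $x^\nu\in\operatorname{dom}l$. The first term is eventually bounded below by condition 4. The second is bounded below because $l$ has a continuous affine minorant. So we may assume that they converge to real numbers $\lambda$ and $\lambda'$, with $\lambda+\lambda'\le\gamma$. Take $y^k$ from theorem 11. The level sets of $l$ are closed and convex, so $\limsup_kl(y^k)\le\lambda'$. Hence $\inf_{\operatorname{dom}l}(Ef+l)\le\gamma$.

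(b) Suppose that, along a subsequence, $(x^\nu,\alpha^\nu)\in\operatorname{epi}E^\nu f$ is within $\gamma<\infty$ of $B$. These points are bounded, and we may assume $\alpha^\nu\to\alpha$. Take $y^k$ from theorem 11, and let $\varepsilon>0$. The closed convex set $\{x\mid\operatorname{dist}((x,\alpha),B)\le\gamma+\varepsilon\}$ contains $x^\nu$ for large $\nu$, hence $y^k$ for large $k$. Moreover, $(y^k,\alpha+\varepsilon)\in\operatorname{epi}Ef$ for large $k$. Thus $\operatorname{gap}(\operatorname{epi}Ef,B)\le\gamma+2\varepsilon$. □

**Remark.** Let $X$ be reflexive and assume the conditions of [13]. Piecewise quasiconvexity and condition 3 are automatic. The rest of conditions 1 and 2 follows, by weak compactness, from the joint sequential lower semicontinuity assumed there. Condition 5 of [13] makes $f(x,\cdot)$ almost everywhere continuous, and conditions 3 and 6 of [13] imply our condition 6.

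Our condition 4 follows from conditions 3 and 4 of [13], provided the tightness in their condition 6 is also required of their minorants $u_r$. The working paper does not list this requirement, but something of the kind is needed. Take $X=\mathbb R$, $S=\{0,1,2,\dots\}$, $\mu=\delta_0$ and $\mu^\nu=(1-\nu^{-1})\delta_0+\nu^{-1}\delta_\nu$. Let $f(\cdot,0)=0$ and $f(\cdot,n)=-n\psi_n$, where the continuous functions $\psi_n:\mathbb R\to[0,1]$ have disjoint supports and $\psi_n(1/n)=1$. The listed conditions of [13] hold, yet $E^\nu f(1/\nu)=-1<0=Ef(0)$.

## 2. Convex and composite integrands

In this section $D$ is nonempty, closed and convex, and $f$ is finite exactly on $D\times S$.

**Lemma 14.** *Let $T:X\to\mathbb R^n$ be continuous and affine. Let $g_1,\dots,g_m:D\to\mathbb R$ be quasiconvex and uniformly continuous on bounded sets. Let $\varphi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous and nondecreasing in its last $m$ arguments. Then the function*
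$$g(x):=\varphi(Tx,g_1(x),\dots,g_m(x))\ \text{ on }D,\qquad g:=\infty\ \text{ elsewhere},$$
*is sequentially weakly lsc and piecewise quasiconvex.*

**Proof.** A uniformly continuous function on a bounded convex set is bounded. So $\Phi:=(T,g_1,\dots,g_m)$ is bounded, and $g$ is uniformly continuous, on bounded subsets of $D$.

Let $\alpha<\alpha'<\beta$ and $L:=\operatorname{lev}_\alpha g\cap r\mathbb B$. Choose finitely many $x_i\in L$ such that the $\Phi(x_i)$ are $\varepsilon$-dense in $\Phi(L)$. The closed convex sets
$$C_i:=\{x\in D\cap r\mathbb B\mid |Tx-Tx_i|\le\varepsilon,\ g_j(x)\le g_j(x_i)+\varepsilon\text{ for all }j\}$$
cover $L$. If $\varepsilon$ is small enough, then $g\le\alpha'$ on each of them. Uniform continuity on $D\cap(r+1)\mathbb B$ supplies the $\delta$ in (1).

Finally, $\bigcup_iC_i$ is weakly closed, so $g\le\alpha'$ at every weak limit of points of $L$. As $r$ and $\alpha'>\alpha$ are arbitrary, $g$ is sequentially weakly lsc. □

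For a class that includes such integrands, condition 2 is necessary as well as sufficient: the stochastic problems are stable exactly when the deterministic ones are.

**Theorem 15.** *Suppose $f$ is bounded on each set $(D\cap r\mathbb B)\times S$ and continuous in $s$. Suppose every $f(\cdot,s)$ is sequentially weakly lsc, piecewise quasiconvex, and uniformly continuous on bounded subsets of $D$. The following are equivalent:*

*(a) $w_C$ is continuous for every nonempty closed bounded convex $C\subset D$;*

*(b) $\inf_CE^\nu f\to\inf_CEf$ for all such $C$, all $\mu$, and all $\mu^\nu$ converging narrowly to $\mu$;*

*(c) $E^\nu f$ slice-converges to $Ef$ for all $\mu$ and all $\mu^\nu$ converging narrowly to $\mu$.*

*If every $f(\cdot,s)$ is convex, they are also equivalent to:*

*(d) $s\mapsto\inf\{f(x,s)-\langle x^*,x\rangle\mid x\in D\cap r\mathbb B\}$ is continuous for all $x^*\in X^*$ and all $r$ with $D\cap r\mathbb B\neq\emptyset$.*

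**Proof.** Under (a), conditions 1–6 hold for all narrowly convergent sequences. Theorem 13 gives (b) and (c), and applied to Dirac measures it gives (d). Dirac measures also show that (b) implies (a).

The function $w_C$ is always usc, so it remains to derive its lower semicontinuity from (c) or from (d). Let $\alpha<w_C(s)$. By uniform continuity, $\operatorname{gap}(\operatorname{epi}f(\cdot,s),C\times\{\alpha\})>0$. Under (c), applied to Dirac measures, this gap stays positive at all $t$ near $s$. Hence $w_C(t)\ge\alpha$ for these $t$.

Assume convexity and (d), and let $C\subset r\mathbb B$. Separate $C\times\{\alpha\}$ strongly from the epigraph of the restriction of $f(\cdot,s)$ to $D\cap r\mathbb B$. The separating hyperplane is not vertical, because $C\subset D\cap r\mathbb B$. Thus, for some $x^*$,
$$\inf_{x\in D\cap r\mathbb B}\big(f(x,s)-\langle x^*,x\rangle\big)>\alpha-\inf_{x\in C}\langle x^*,x\rangle .$$
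By (d), this persists with $s$ replaced by any nearby $t$, and it then gives $f(\cdot,t)>\alpha$ on $C$. □

## 3. Three counterexamples

Three of our hypotheses cost nothing in the setting of [13]. Each of them is needed as soon as reflexivity fails.

**Theorem 16.** *Let $X$ be nonreflexive, and single out one of the following: condition 2, condition 3, piecewise quasiconvexity. There are a countable Polish space $S$, measures $\mu^\nu$ converging narrowly to $\mu$, and an integrand $f\ge0$ that satisfy all the other hypotheses of theorem 13, while*
$$\inf_{\mathbb B}E^\nu f=0<\inf_{\mathbb B}Ef\quad\text{for all }\nu .$$
*Moreover, $f$ is continuous in $s$ and jointly sequentially lsc when $X$ carries the weak topology.*

**Proof.** By a theorem of James [9], there are $x_k\in\mathbb B$ and $e_n\in X^*$ with $\|e_n\|\le2$ such that $\langle e_n,x_k\rangle$ equals $1$ for $n\le k$ and $0$ for $n>k$. On $H:=\operatorname{cl}\operatorname{con}\{x_k\}$ we have $1=e_1\ge e_2\ge\cdots$ and $e_n\to0$ pointwise. In the first two examples $f=\infty$ for $x\notin H$, and condition 1 follows from lemma 14.

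*Without condition 2.* Let $S=\mathbb N\cup\{\infty\}$, $\mu^\nu=\delta_\nu$ and $\mu=\delta_\infty$. On $H$ put $f(x,n)=1-\langle e_n,x\rangle$ and $f(x,\infty)=1$. Joint lower semicontinuity holds because $f(\cdot,n)$ increases to $f(\cdot,\infty)$. Conditions 3–6 are clear. Here $E^\nu f(x_\nu)=0$, while $Ef=1$ on $H$. This is the phenomenon studied in [2].

*Without condition 3.* Let $S=\mathbb N$ and $\mu=\sum_n2^{-n}\delta_n$, and let $\mu^\nu$ be $\mu$ conditioned on $\{1,\dots,\nu\}$. On $H$ put $f(x,n)=2^n\langle e_n-e_{n+1},x\rangle$. Then $Ef=1$ on $H$ and $E^\nu f(x_{\nu+1})=0$. Conditions 2 and 5 hold because $S$ is discrete, condition 4 because $f\ge0$, and condition 6 because $\mu^\nu\le2\mu$.

*Without piecewise quasiconvexity.* Let $S=\{0\}\cup\mathbb N\cup\{\infty\}$, $\mu^\nu=\frac12(\delta_0+\delta_\nu)$ and $\mu=\frac12(\delta_0+\delta_\infty)$. Put
$$A_0=\{x_k\mid k\in\mathbb N\},\qquad A_\infty=\{\tfrac12(x_k+x_l)\mid k<l\},\qquad A_n=A_\infty\cup\{x_n\},$$
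and $f(x,s)=\min\{\operatorname{dist}(x,A_s),\frac1{10}\}$. Testing $\frac12(x_k+x_l)-x_j$ with $e_l$ shows that $\operatorname{gap}(A_0,A_\infty)\ge\frac14$. Hence $Ef\ge\frac1{20}$, whereas $E^\nu f(x_\nu)=0$.

Let $e$ be a weak\* cluster point of $\{e_n\}$; it vanishes at every $x_k$. Any given $x$ lies, for some $n$, in the weakly open set $V=\{y\mid\langle e_n-e,y\rangle<\frac1{10}\}$. The functional $e_n-e$ has norm at most $4$, and it is at least $\frac12$ at $x_l$ and at $\frac12(x_k+x_l)$ when $l\ge n$. These points are therefore at distance at least $\frac1{10}$ from $V$.

On $V$, then, each $f(\cdot,s)$ is the minimum of finitely many continuous convex functions, and $f(\cdot,m)=f(\cdot,\infty)$ for $m\ge n$. This proves joint weak lower semicontinuity and continuity in $s$. As $f$ is bounded, conditions 3–6 follow.

For condition 2, note that $w_C(n)=\min\{w_C(\infty),\operatorname{dist}(x_n,C)\}$ for $n\in\mathbb N$. If two of the $x_n$ were at distance less than $w_C(\infty)$ from the convex set $C$, so would be their midpoint. This is impossible, since the midpoint belongs to $A_\infty$. Thus $w_C(n)=w_C(\infty)$ for all but at most one $n$. □

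## 4. A maneuver problem with limited fuel

A vehicle is steered by impulses $u=(u_1,u_2,\dots)$ in $X=\ell^1(\mathbb N;\mathbb R^d)$, and $\|u\|=\sum_t|u_t|$ is the fuel spent. The admissible controls form a nonempty closed bounded convex set $D$. The final state is $\xi+Tu$, where $\xi\in\mathbb R^n$ is random and $T:X\to\mathbb R^n$ is bounded and linear. The temperature of the engine obeys
$$\theta_0=0,\qquad\theta_t=\rho_t\theta_{t-1}+|u_t|,$$
with random factors $\rho_t\in[0,1]$, and its peak is $q(u,\rho):=\sup_t\theta_t(u,\rho)$.

Let $S=\mathbb R^n\times[0,1]^{\mathbb N}$ with the product topology, and $s=(\xi,\rho)$. The cost is
$$f(u,s)=\varphi\big(\xi+Tu,\|u\|,q(u,\rho)\big)\ \text{ for }u\in D,\qquad f(u,s)=\infty\ \text{ otherwise}.$$
We assume:

(a) $\varphi\ge0$ is continuous and nondecreasing in its last two arguments; it need not be convex.

(b) $f\le c(1+|\xi|)$ on $D\times S$ for some $c$, and $\int|\xi|\,d\mu^\nu\to\int|\xi|\,d\mu<\infty$.

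(c) $\sum_t(1-\rho_t)=\infty$ $\mu$-almost surely, that is, heat eventually dissipates.

We show that conditions 1–6 hold, so that $\inf E^\nu f\to\inf Ef$ by theorem 13.

The function $q(\cdot,\rho)$ is a seminorm dominated by $\|\cdot\|$, so lemma 14 gives condition 1. For finitely supported $u$, the function $q(u,\cdot)$ is a maximum of finitely many polynomials. By uniform approximation it is continuous for every $u$, which gives condition 5. Conditions 3 and 6 follow from (b), and condition 4 from $f\ge0$.

For condition 2, let $s^\nu\to s$, where $s$ satisfies (c), and let $u^\nu\in C\cap D$ with $C$ closed and convex. We must show that $w_C(s)\le\liminf_\nu f(u^\nu,s^\nu)$. Pass to a subsequence that realizes the lower limit and along which
$$Tu^\nu\to\tau,\qquad\|u^\nu\|\to a,\qquad q(u^\nu,\rho^\nu)\to a',\qquad u^\nu\to v\in X\text{ coordinatewise}.$$
Each $\theta_t$ depends continuously on finitely many coordinates, so $q(v,\rho)\le a'$.

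By (c), the sequence $\theta_t(u,\rho)=\sum_{j\le t}\rho_{j+1}\cdots\rho_t|u_j|$ belongs to $c_0$ for every $u\in X$. The elements $\theta(u^\nu-v,\rho)$ of $c_0$ are bounded and tend to $0$ coordinatewise, hence weakly. Mazur's theorem and the convexity of $\theta_t(\cdot,\rho)$ give a convex subsequence $\{y^k\}$ of $\{u^\nu\}$ with $q(y^k-v,\rho)\to0$. Therefore
$$w_C(s)\le\limsup_kf(y^k,s)\le\varphi(\xi+\tau,a,a')=\lim_\nu f(u^\nu,s^\nu).$$

**Remark.** Neither weak compactness nor uniform convergence is available in this problem. Take $n=d=1$, $D=\mathbb B$, $Tu=\sum_tu_t$, $\xi=-1$ and $f=2|\xi+Tu|+q$. Let the $\rho_t$ be independent and uniform on $\{0,1\}$.

Many small, widely spaced impulses show that $\inf Ef=0$. A minimizing sequence satisfies $\sup_t|u_t|\to0$ and $\sum_tu_t\to1$, so it has no weak cluster point. Its limit for $\sigma(\ell^1,c_0)$ is $0$, where $Ef=2$.

Now let $\mu^\nu$ be obtained by setting $\rho_t=0$ for $t>\nu$. Two impulses of size $\frac12$ at times $\nu+1$ and $\nu+2$ cost $\frac12$ under $\mu^\nu$ and $\frac34$ under $\mu$. So $E^\nu f$ does not converge uniformly on $D$, although the optimal values converge.
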